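# The Price of Strategyproofness in Nearly Balanced $k$-Coalitional Games: Removing versus Adding Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

An organizer splits $n$ agents into $k$ coalitions, and each agent wants many friends in his coalition. Waxman, Hazon and Kraus showed that an organizer who maximizes utilitarian welfare can be manipulated both by adding edges to the social network and by removing them. We show that the costs of preventing these two manipulations can differ exponentially.

We consider undirected networks and coalitions whose sizes are within a fixed factor $1\pm\nu$ of $n/k$. For large $n$ and $2\le k\le n/\operatorname{polylog}n$, we construct a randomized mechanism under which an agent who removes edges strictly lowers his expected utility, provided that the others are truthful. Its expected welfare is at least $\mathrm{OPT}/O(\log^2 n)-n\operatorname{polylog}n$. It uses no payments and no assumption on the degrees, but it is not claimed to run in polynomial time. In contrast, if $n\ge 8k^3\ln k$, then every mechanism that is strategyproof against adding edges loses a factor of at least $k/18$, even on networks where the additive term above is of lower order.

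## 1 Introduction

Dividing a population into groups of similar size is a basic task in multi-agent systems. A school that forms classes, for example, would like to keep friends together. The organizer usually learns about the friendships from the agents, who may misreport them.

Waxman, Hazon and Kraus [2021] studied this situation in $k$-coalitional games. They distinguished a manipulator $m^+$, who adds edges, from a manipulator $m^-$, who removes them. In an undirected network the organizer decides which of the two she faces. If she accepts a friendship when either side reports it, she faces $m^+$. If she requires both sides to report it, she faces $m^-$. Waxman et al. showed that maximizing utilitarian welfare (Max-Util) is manipulable in both cases.

We ask how much welfare the organizer must give up in order to remove the incentive. Without size constraints, and with $k\ll n$, she loses almost nothing by isolating $k-1$ random agents. We therefore require nearly equal sizes. Ignoring the reports can then lose a factor of about $k$, and keeping only matched pairs together can lose a factor of order $n/k$.

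Table 1 gives our results. Against $m^+$, ignoring the reports is optimal up to a constant when $n\ge 8k^3\ln k$. Against $m^-$, the ratio is $O(\log^2 n)$ whenever the optimum gives the average agent a sufficiently large polylogarithmic number of friends. On such networks, requiring mutual confirmation can reduce the loss from nearly $n^{1/3}$ to $O(\log^2 n)$.

| Manipulator | Range | Expected welfare of strategyproof mechanisms |
|---|---|---|
| Add | $n\ge 8k^3\ln k$ | Every mechanism obtains at most $18\,\mathrm{OPT}/k$ on some network (T1) |
| Remove | $k\le n/\ln^{102}n$ | Some mechanism obtains $\mathrm{OPT}/O(\ln^2 n)-n\ln^{100}n$ on every network (T2) |

*Table 1: Results for undirected networks, nearly equal coalitions, a single manipulator and large $n$. T refers to a theorem.*

## 2 Related Work

Waxman et al. [2021] determined which exact objectives are manipulable, and Barr et al. [2024] studied the complexity of finding manipulations. The closest work on mechanisms is by Wright and Vorobeychik [2015], who considered teams with size constraints. They analyzed random serial dictatorship, which is strategyproof, and a market mechanism that is strategyproof in the large, and they compared welfare experimentally. Flammini et al. [2017] bounded the welfare of strategyproof mechanisms for hedonic games without size constraints. Anshelevich and Sekar [2016] gave truthful clustering mechanisms for metric weights, and Roth et al. [2005] treated coalitions of size two. We know of no earlier polylogarithmic guarantee for exactly strategyproof partitioning of general networks.

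Dughmi and Ghosh [2010] and Fotakis et al. [2014] used restrictions on misreports to allocate goods without money. There an agent does not care what the others receive. Kearns et al. [2014] allowed such externalities and used privacy to compute equilibria of large games, with approximate incentive guarantees.

Our proof uses several known ideas. Learning prices from sampled agents appears in Goldberg et al. [2001] and Devanur and Hayes [2009]. Randomizing over logarithmically many scales appears in Hartline and Roughgarden [2008]. Nissim et al. [2012] made incentives exact by mixing in a strictly truthful mechanism. We also use the movement penalty of Ekeland [1974], greedy extension of a sample solution as in Mathieu and Schudy [2008], and a compression argument in the spirit of Littlestone and Warmuth [1986]. The main new step is to compute, from sampled agents alone, a forecast of the outcome that is accurate for *every* agent.

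## 3 Definitions

Let $G=(A,E)$ be a simple undirected graph on $n$ agents, and let $N(v)$ be the set of neighbours of $v$. Fix $\nu\in(0,1/2]$, and assume that $2\le k\le\nu n$. A partition $P$ of $A$ into $k$ coalitions is *balanced* if every coalition has size between $(1-\nu)n/k$ and $(1+\nu)n/k$.

The utility $u(v,P)$ is the number of members of $N(v)$ in the coalition of $v$. Let $SW(P)=\sum_v u(v,P)$, and let $\mathrm{OPT}$ be its maximum over balanced partitions. A *mechanism* $\mathcal M$ maps every network to a distribution over balanced partitions.

A manipulator $m$ replaces $G$ by a network $G^m$. A manipulator $m^+$ adds edges incident to himself, and a manipulator $m^-$ removes such edges. His utility is always evaluated in $G$.

**Definition 1.** A mechanism is *strategyproof against* $m^+$ (or $m^-$) if
$$\mathbb E\,u(m,\mathcal M(G^m))\le \mathbb E\,u(m,\mathcal M(G))$$
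for every $G$, every agent $m$, and every manipulation of that type. It is *strictly* strategyproof if the inequality is strict whenever $G^m\ne G$.

## 4 Adding Edges

An agent with a few friends in a group can claim to be a friend of the entire group. The organizer therefore cannot favour the agents for whom this claim is true.

**Theorem 1.** *Let $n\ge 8k^3\ln k$. For every mechanism that is strategyproof against $m^+$ there is a network with $\mathrm{OPT}\ge n^2/(8k^2)$ on which the expected welfare is at most $18\,\mathrm{OPT}/k$.*

*Proof.* Let $q=\lfloor n/(2k)\rfloor\ge n/(4k)$, and fix a set $S$ of $q$ agents. For $T\subseteq A\setminus S$, define a random network $G_T$. Every member of $T$ is adjacent to all of $S$. Every agent outside $S\cup T$, called *weak*, is adjacent to each member of $S$ independently with probability $q/n$. If $|T|=q$, then $S\cup T$ fits in one coalition, so $\mathrm{OPT}\ge 2q^2\ge n^2/(8k^2)$.

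For a balanced $P$, the total utility $Y_P$ of the weak agents is binomial with mean at most $\mu=2q^2/k$. Since $\mu\ge n\ln k$,
$$\mathbb E\max_P Y_P\le \ln\sum_P\mathbb E\,e^{Y_P}\le n\ln k+(e-1)\mu\le 6q^2/k .$$

Choose $T$ of size $q$ uniformly, and then $m\in T$ uniformly. In $G_{T\setminus\{m\}}$, agent $m$ is uniform among at least $n/2$ weak agents, so his expected utility is at most $12q^2/(kn)$. By adding all edges to $S$ he produces $G_T$, which is independent of his true edges. His expected utility becomes $(q/n)y$, where $y$ is the expected number of members of $S$ in his coalition under $\mathcal M(G_T)$.

Strategyproofness gives $y\le 12q/k$. Hence the expected welfare on $G_T$ is at most $2(qy+6q^2/k)\le 36q^2/k$, and some realization of $G_T$ satisfies the claim. ∎

## 5 Removing Edges

We now state our main result.

**Theorem 2.** *For every $\nu\in(0,1/2]$ there is a constant $C$ such that, for all sufficiently large $n$ and all $2\le k\le n/\ln^{102}n$, there is a mechanism that is strictly strategyproof against $m^-$ and satisfies, on every network,*
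$$\mathbb E\,SW\ \ge\ \frac{\mathrm{OPT}}{C\ln^2 n}-n\ln^{100}n .$$

The networks of Theorem 1 have $\mathrm{OPT}=\Omega(n^{4/3})$, so the additive term is of lower order on them.

The mechanism opens $k$ *clubs*. It uses a small random set of agents to set prices and to forecast how many friends each agent will find in each club. The remaining agents choose clubs according to the forecast. Prices only enter the choice rule, and nobody pays them.

If an agent's forecast is accurate, removing edges gives him essentially no gain. The difficulty is that the forecast must predict the choices that it causes, and that accuracy for most agents is not enough. We repair the forecast with fresh samples, and we show that each repair halves the expected remaining error.

### 5.1 Conventions

Let
$$L=\ln n,\qquad \varepsilon=L^{-15},\qquad \delta=L^{-13},\qquad \alpha=L^{100},\qquad s=\frac{\nu^2n}{1000\,kL}\ge\alpha .$$
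A quantity is *negligible* if it is $e^{-\Omega(L^2)}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We take union bounds over polynomially many such events without comment. Discarding their complements changes the expectation of a polynomially bounded quantity negligibly.

We use the martingale form of Chernoff's bound. Suppose that $Y_i\in[0,b]$ has conditional mean $\mu_i$ given the past. With probability at least $1-2e^{-z}$, all partial sums satisfy
$$\Big|\sum Y_i-\sum\mu_i\Big|\le\varepsilon\sum\mu_i+bz/\varepsilon. \tag{1}$$
This follows from the maximal inequality for the supermartingales $\exp\big(\theta\sum Y_i/b-(e^\theta-1)\sum\mu_i/b\big)$, with $\theta=\pm\varepsilon$. Unless stated otherwise, $z=L^2$.

The *price* of a club with load $\ell$, and its integral, are
$$p(\ell)=\alpha\Big(1+\frac{n}{1+n^{2-\ell/s}}\Big),\qquad \Pi(\ell)=\int_0^\ell p .$$
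The function $p$ is increasing, and direct calculation gives the following.

- **(P1)** $\alpha\le p\le2\alpha n$. Moreover, $p\le2\alpha$ on $[0,s]$ and $p\ge\alpha n/2$ on $[2s,\infty)$.
- **(P2)** $p'\le (L/s)p$ and $(\ell+s)p'\le3Lp$. Thus changing $\ell$ by $O(\varepsilon)(\ell+s)$ changes $p$ by a factor $1\pm O(L\varepsilon)$.
- **(P3)** $|p''|\le(L/s)p'$. Thus shifting $\ell$ and $\ell'$ by the same amount $O(\varepsilon)s$ changes $p(\ell')-p(\ell)$ by a factor $1\pm O(L\varepsilon)$. By (P2), the same holds for $\Pi(\ell')-\Pi(\ell)$.

Note that $L\varepsilon=o(\delta)$.

### 5.2 The Choice Rule

Each agent $v$ receives a random *ticket*, consisting of a *size* $\lambda_v$ and an *attendance rate* $\xi_{vc}$ for each club $c\in[k]$. All these variables are independent. The density of $\ln(2\xi_{vc})$ is proportional to $e^{-L^2|x|}$. The density of $\ln\lambda_v$ is supported on $(-\infty,L]$ and is proportional to $\min\{e^{L^2x},e^{x/L}\}$. W.o.p. all tickets are *regular*, meaning that $\lambda_v\ge1/2$ and $1/4\le\xi_{vc}\le1$.

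Given a forecast $h\in\mathbb R_{\ge0}^k$ and prices $\hat p_c\ge\alpha$, an agent *chooses* the club that maximizes
$$\xi_ch_c-\lambda\hat p_c ,$$
provided that this value is positive. Otherwise he chooses option $0$, which means no club. He *attends* his chosen club $c$ with probability $\min\{1,\xi_c\}$.

Let $\mu$ be the ticket distribution, extended to $\lambda>n$ by the same density formula, and put
$$r_c(h)=\int\xi_c\,\mathbf 1[c\text{ is chosen}]\,d\mu .$$
If all entries of $h$ are at most $n/\varepsilon$, then choosing $c$ requires $\lambda\le\xi_cn$. Thus $r_c(h)$ differs from the probability of attending $c$ only through tickets with $\xi_c>1$, whose contribution is negligible.

The first lemma shows that lowering an accurate forecast does not help. In it, $F_c$ stands for the true value of club $c$.

**Lemma 1.** *Let $0\le h'\le h\le n/\varepsilon$ coordinatewise. If $|F_c-h_c|\le O(L^{-4})(h_c+\alpha)$ for all $c$, then $F\cdot r(h')\le F\cdot r(h)$, up to a negligible term.*

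*Proof.* If $h_c<\alpha/2$, then choosing $c$ requires $\xi_c>1$ or $\lambda<1/2$. So $r_c(h)$ and $r_c(h')$ are negligible, and we may replace $F_c$ by $h_c$. We can therefore write $F_c=\kappa_ch_c$ for all $c$, where $|\kappa_c-1|\le\zeta=O(L^{-4})$. By continuity, assume that $h'>0$.

The function $\Phi(y)=\int\max\{0,\max_c(\xi_cy_c-\lambda\hat p_c)\}\,d\mu$ is convex, and its gradient is $r$. In the coordinates $\ln y$, the function $y_cr_c$ is a convolution with the product density of the $\ln\xi_{c'}$. Hence $r$ is continuously differentiable for $y>0$, and $\partial_cr_{c'}=\partial_{c'}r_c$. Moreover,
$$\partial_{c'}r_c\le0\ \ (c'\ne c),\qquad 0\le y_c\partial_cr_c\le L^2r_c,\qquad \sum_{c'}y_{c'}\partial_{c'}r_c\ge r_c/L .$$
The signs follow from the choice rule. For the upper bound, scaling $y_c$ amounts to shifting $\ln\xi_c$, whose log-density is $L^2$-Lipschitz. For the last inequality, scaling all of $y$ by $\theta\ge1$ amounts to dividing $\lambda$ by $\theta$. The log-density of $\ln\lambda$ under $\mu$ has slope at least $1/L$ everywhere, so $r_c(\theta y)\ge\theta^{1/L}r_c(y)$.

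These inequalities imply that $\sum_{c'}y_{c'}|\partial_{c'}r_c|\le2L^2r_c$. Let $f(y)=\sum_c\kappa_cy_cr_c(y)$. Then
$$\partial_cf=\kappa_cr_c+\sum_{c'}\kappa_{c'}y_{c'}\partial_{c'}r_c\ge(1-\zeta+1/L-2L^2\zeta)r_c\ge(1+\zeta)r_c .$$
Integrating from $h'$ to $h$ and using convexity,
$$f(h)-f(h')\ge(1+\zeta)(\Phi(h)-\Phi(h'))\ge\sum_c\kappa_c(h_c-h'_c)r_c(h').$$
Rearranging gives the claim. ∎

We also need that near ties are rare. Let $1<\theta\le1+O(L^{-6})$. Write $a_c=\xi_ch_c$, $b_c=\lambda\hat p_c$ and $a_0=b_0=0$. A club $c$ is

- *possible* if $\theta a_c-b_c/\theta\ge a_o/\theta-\theta b_o$ for every option $o\ne c$;
- *certain* if $a_c/\theta-\theta b_c>\theta a_o-b_o/\theta$ for every option $o\ne c$.

A certain club is chosen, and a chosen club is possible.

**Lemma 2.** $\int\xi_c\mathbf 1[c\text{ is possible}]\,d\mu\le(1+O(L^{-4}))\int\xi_c\mathbf 1[c\text{ is certain}]\,d\mu$.

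*Proof.* Suppose that $c$ is possible. Then $\theta a_c-b_c/\theta\ge0$ and $a_c>0$. After multiplying $\lambda$ by $\theta^4$ and $\xi_c$ by $\theta^9$, the club is certain, because
$$\theta^8a_c-\theta^5b_c>\theta^6(\theta a_c-b_c/\theta)\ge\theta^2(\theta a_c-b_c/\theta)\ge\theta a_o-\theta^3b_o .$$
This map increases $\xi_c$ and changes the measure by a factor of at most $\theta^{13L^2}=1+O(L^{-4})$. ∎

### 5.3 A Virtual Game

The forecast comes from a game that the organizer simulates. In the analysis of this game we fix regular tickets. Agents with $\lambda_v>\lambda^*:=10s/\alpha$ are *heavy*, and they do not take part.

Give each participant a weight $w_v\ge0$. An *assignment* $\sigma$ gives each participant an option in $\{0,\dots,k\}$. Its *fields* and *loads* are
$$H^\sigma_v(c)=\sum_{i\in N(v):\,\sigma_i=c}w_i\xi_{ic},\qquad \ell^\sigma_c=\sum_{i:\,\sigma_i=c}w_i\lambda_i .$$
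Let $a^\sigma_v(c)=\xi_{vc}H_v^\sigma(c)$ and $b^\sigma_v(c)=\lambda_vp(\ell_c^\sigma)$, and let both be $0$ for option $0$. The *value* and *cost* of $\sigma$ are
$$W(\sigma)=\tfrac12\sum_vw_va_v^\sigma(\sigma_v),\qquad K(\sigma)=\sum_{c\in[k]}\Pi(\ell_c^\sigma).$$

Consider a move from $\sigma$ to $\tau$. A *mover* is an agent of positive weight with $\sigma_v\ne\tau_v$. Let $\pi=\sigma\wedge\tau$ agree with $\sigma$ where $\sigma$ and $\tau$ agree, and be $0$ elsewhere. The *benefit*, *harm* and *length* of the move are
$$B^+=W(\tau)-W(\pi)+K(\sigma)-K(\pi),$$
$$B^-=W(\sigma)-W(\pi)+K(\tau)-K(\pi),$$
$$D=B^++B^- .$$
Its *gain with friction* $\eta\in[0,1]$ is
$$\Gamma^\eta(\sigma,\tau)=(1-\eta)B^+-(1+\eta)B^-=(W-K)(\tau)-(W-K)(\sigma)-\eta D .$$

A set $V$ of participants corresponds to the weights $w=\mathbf 1_V$. The *excess* of $\sigma$ on $V$ is
$$X_V^\eta(\sigma)=\max_\tau\Gamma^\eta(\sigma,\tau).$$
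It is nonnegative, convex and nonincreasing in $\eta$.

Next we define marginal quantities. With $z_v=a_v^\pi(\sigma_v)+b_v^\pi(\sigma_v)$, put
$$B_v^+(o)=a_v^\tau(o)+b_v^\sigma(\sigma_v)-z_v\mathbf 1[o=\sigma_v],$$
$$B_v^-(o)=a_v^\sigma(\sigma_v)+b_v^\tau(o)-z_v\mathbf 1[o=\sigma_v].$$
These are nonnegative. For $o=\tau_v$ they are the partial derivatives of $B^\pm$ with respect to $w_v$. Let
$$D_v=B_v^++B_v^-,\qquad g_v^\eta=(1-\eta)B_v^+-(1+\eta)B_v^-,\qquad \bar g_v^\eta=\max_o g_v^\eta(o).$$
Changing $\eta$ by $\delta$ changes $g_v^\eta(o)$ by $\delta D_v(o)$, which absorbs relative errors of order $L\varepsilon$. For $o\ne\sigma_v$ it also absorbs additive errors of order $\varepsilon\alpha$, since
$$D_v(o)\ge\max\{\alpha/2,\ z_v\}\qquad(o\ne\sigma_v). \tag{2}$$

Let $M$ be the total weight of the movers, and put
$$\Delta_c=p(\ell_c^\sigma)+p(\ell_c^\tau)-2p(\ell_c^\pi),\qquad Q=M+\lambda^*\sum_c\Delta_c .$$
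Then
$$Q\le O(L/\alpha)\,D,\qquad \sum_vw_vD_v(\tau_v)\le4LD. \tag{3}$$
The first bound follows from $p\ge\alpha$ and $p'\le(L/s)p$. The second holds because $W$ is a quadratic form in $w$ and $(\ell p)'\le4Lp$.

Finally, the *regret* $R_v^\eta\ge0$ is the value of $\bar g_v^\eta$ when $w=\mathbf 1_V$ and $\tau=\sigma$.

**Lemma 3.**

*(a) For the weights $\mathbf 1_V$, we have $X_V^\eta(\tau)\le X_V^\eta(\sigma)-\Gamma^\eta(\sigma,\tau)$.*

*(b) Let $V'\subseteq V$. Suppose that $V\setminus V'$ contributes $O(\varepsilon)(H+\alpha)$ to each field $H$ of $\sigma$ and $O(\varepsilon)s$ to each load. Then $X_{V'}^{\eta+\delta}(\sigma)\le X_V^\eta(\sigma)$.*

*(c) The regrets $R_v^{\eta+\delta}$ of any set of at most $\lceil L^{70}\rceil$ members of $V$ sum to at most $X_V^\eta(\sigma)$.*

*Proof.* (a) View an assignment as a set of agent–club pairs. The function $f=W+K$ is monotone and supermodular on sets of such pairs. Hence $f(\sigma\wedge\tau)+f(\tau\wedge\rho)\le f(\tau)+f(\sigma\wedge\rho)$. Since $D(\sigma,\tau)=f(\sigma)+f(\tau)-2f(\sigma\wedge\tau)$, this is the triangle inequality for $D$. It gives $\Gamma^\eta(\sigma,\tau)+\Gamma^\eta(\tau,\rho)\le\Gamma^\eta(\sigma,\rho)$, and we maximize over $\rho$.

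(b) Extend a move on $V'$ by leaving $V\setminus V'$ in place. The benefit does not decrease. The $W$-part of the harm increases by at most $O(\varepsilon)\sum_{\text{movers}}(a_v^\sigma(\sigma_v)+\alpha)=O(\varepsilon)D$. By (P3), its $K$-part increases by $O(L\varepsilon)D$. Both are covered by $\delta D$.

(c) Move all these agents to their best options at once. Every field changes by at most $\lceil L^{70}\rceil\le\varepsilon\alpha$, and every load by at most $\varepsilon s$. By (2) and (P2), $B^\pm$ differs from $\sum_vB_v^\pm$ by at most $O(L\varepsilon)\sum_vD_v$, where the marginals are those that define the regrets. The claim follows. ∎

### 5.4 The Mechanism

The mechanism first forms disjoint *teams*. With probability $1/2$ it picks a uniformly random pair of agents and makes them the only team if they are adjacent. Otherwise it draws tickets and runs the following *main branch*. Ties are broken by a fixed order.

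Let $V_0$ be the set of non-heavy agents, and let $\sigma^0\equiv0$. Let $J=\lceil L^2\rceil$ and $\eta_j=jL^{-8}$. Round $j\in\{0,\dots,J-1\}$ transforms $\sigma=\sigma^j$ into $\tau=\sigma^{j+1}$.

1. Each member of $V_j$ is a *seed* with probability $\varepsilon$. Each other member gets an exponential arrival time of mean $1$, and is a *reporter* with probability $\varepsilon$. All draws are independent.
2. At time $t\in[0,L^2]$, the *status* of an agent is seed, arrived or waiting. His weight is $e^{-t}/\varepsilon$, $1$ or $0$, respectively. The friction is
$$\eta(t)=\eta_j+\tfrac12L^{-8}-tL^{-11}.$$
3. At time $0$, choose $\tau$ on the seeds to maximize $\Gamma^{\eta(0)}(\sigma,\tau)$. Waiting agents have $\tau_v=\sigma_v$.
4. When $v$ arrives, choose $\tau_v$ to maximize an estimate of $g_v^{\eta(t)+2\delta}$. The estimate uses the same formula with different weights: seeds keep their weights, previously arrived reporters have weight $1/\varepsilon$, and all others have weight $0$.
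5. Obtain $V_{j+1}$ from $V_j$ by deleting the seeds and reporters.

After the last round, each member of $V_J$ is a *final reporter* with probability $\varepsilon$. Give the final reporters weight $1/\varepsilon$ and all others weight $0$. The resulting fields and prices of $\sigma^J$ are the *forecasts* $h_v(c)$, for all $v\in A$, and the prices $\hat p_c$.

The $2J+1$ coins that decide on seeds and reporters are tossed in advance for every agent in $A$, whether or not they are used. An agent with at least one successful coin is a *probe*. Probes join no team. Every other agent follows the choice rule of Section 5.2, with an independent attendance coin. The agents who attend the same club form a team.

In both branches, each team and each agent outside the teams is then sent to one of the $k$ coalitions, uniformly and independently. If the result is not balanced, the mechanism outputs a fixed balanced partition.

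**Observation 1.** *Fix the coins and arrival times. The virtual assignments of the probes, and the prices $\hat p$, depend only on the tickets of probes and the edges among probes. The forecast $h_v$ of a non-probe depends, in addition, only on his edges to probes. Removing such edges cannot increase it.*

This follows by induction over the rounds and arrivals, since steps 3 and 4 give positive weight only to probes.

### 5.5 Convergence of the Virtual Game

Fix a round $j$ and its history. Write $V=V_j$ and $X=X_V^{\eta_j}(\sigma)$. Let $Z$ be the set of seeds, and let $U$ be the set of agents waiting at time $t$.

During the round the seeds lose weight and the waiting agents replace them. The next lemma shows that the replacements can do almost as well as the seeds, although $\tau$ was fitted to the seeds. The error is bounded in terms of the length of the move and the current excess, so it shrinks as the game converges.

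**Lemma 4.** *For every $t\in[0,L^2]$ and $\eta\in[\eta_j+2\delta,1/2]$, the quantities at time $t$ satisfy, up to a negligible term,*
$$\mathbb E\Big[\sum_{v\in Z}w_v\bar g_v^{\eta+3\delta}-\sum_{v\in U}\bar g_v^\eta\Big]\le\delta\,\mathbb ED+L^{-4}X .$$

*Proof.* We first handle the few agents with large regret, and then use compression for the rest.

*Large regrets.* The weights are independent, are at most $1/\varepsilon$, and have means in $[1-\varepsilon,1]$. By (1), w.o.p. each field of $\sigma$ is within $O(\varepsilon)(H+\alpha)$ of its value $H$ under $\mathbf 1_V$. Likewise, each price of $\sigma$ is within a factor $1\pm O(L\varepsilon)$ of its value under $\mathbf 1_V$. Replacing $\tau$ by $\sigma$ changes every marginal by $O(Q)$. Hence, for all $v\in V$ and $\eta'\in[\eta,\eta+3\delta]$,
$$R_v^{\eta'+\delta}-O(Q)\le\bar g_v^{\eta'}\le R_v^{\eta'-\delta}+O(Q). \tag{4}$$

Set aside the $\lceil L^{70}\rceil$ agents with the largest $R_v^{\eta-\delta}$, or all agents if there are fewer. This set is determined by the history. By Lemma 3(c), their regrets sum to at most $X$. By (4), such an agent contributes at most
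$$(w_v\mathbf 1[v\in Z]-\mathbf 1[v\in U])R_v^{\eta+\delta}+O(Q/\varepsilon).$$
The coefficient in parentheses has mean $\varepsilon e^{-t}$. Thus their total expected contribution is at most $\varepsilon X+O(L^{85})\mathbb EQ$.

Below, $v$ ranges over the remaining agents. For them, (4) gives
$$|\bar g_v^{\eta'}|\le x^*:=O(Q)+XL^{-70}. \tag{5}$$

*A short description of the move.* Fix a threshold $x\ge e^{-L^2}$, and let $\Lambda=L^2/\varepsilon^2$. For the analysis only, give every $i\in V$ an independent uniform label $y_i\in[0,1]$. Let $A_0=\{i:y_i\le\varepsilon\}$. Form a *message* that lists:

- each mover $i$ with $y_i\le\Lambda w_i/x$, together with his status and $\tau_i$;
- each club $c$ with $\lambda^*\Delta_c\ge\varepsilon x$, together with $p(\ell_c^\tau)$, $p(\ell_c^\tau)-p(\ell_c^\pi)$ and $p(\ell_c^\sigma)-p(\ell_c^\pi)$.

Each of these three numbers is rounded to $0$ if it is below $\varepsilon x/\lambda^*$, and to a power of $1+\varepsilon$ otherwise. W.o.p. at most $2\Lambda M/x+L^2/\varepsilon$ movers are listed, and at most $Q/(\varepsilon x)$ clubs are listed. So the message has $O(L^{33})(Q/x+1)$ bits.

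Consider a decoder who knows the network, the tickets and the history. Give him the labels, the statuses of the members of $A_0$, and the message. He forms the following estimates, whose error bounds hold w.o.p. by (1).

- He estimates each field $H$ of $\sigma$ and $\tau$ from the agents with $y_i\le\Lambda w_i/(x+\alpha)$, giving each the weight $(x+\alpha)/\Lambda$. These agents lie in $A_0$, and the movers among them are listed. The error is at most $\varepsilon(H+x+\alpha)$.
- Each difference $I$ of the form $H^\tau-H^\pi$ or $H^\sigma-H^\pi$ is a sum over movers. He estimates it from the listed movers, with weights $\max\{w_i,x/\Lambda\}$. The error is at most $\varepsilon(I+x)$.
- For $p(\ell_c^\sigma)$ he uses its value under $\mathbf 1_V$. For an unlisted club he also uses this value for $p(\ell_c^\tau)$, and he uses $0$ for the two price differences.

He uses the fields and prices for $o\ne\sigma_v$, and the differences for $o=\sigma_v$. By (2), he obtains every $B_v^\pm(o)$ within $O(L\varepsilon)D_v(o)+O(\varepsilon x)$. Thus his estimate $\tilde g_v$ of $\bar g_v^{\eta+\delta}$ satisfies, for an absolute constant $c_1$,
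$$\bar g_v^{\eta+2\delta}-c_1\varepsilon x\le\tilde g_v\le\bar g_v^\eta+c_1\varepsilon x .$$
Let $T^\pm=\{v:\pm\tilde g_v\ge(1-c_1\varepsilon)x\}$ and $x'=(1-2c_1\varepsilon)x$. Then
$$\{\bar g^{\eta+2\delta}\ge x\}\subseteq T^+\subseteq\{\bar g^\eta\ge x'\},\qquad \{\bar g^\eta\le-x\}\subseteq T^-\subseteq\{\bar g^{\eta+2\delta}\le-x'\}. \tag{6}$$

*Counting.* Condition on the labels and on the statuses in $A_0$. The other statuses remain independent, and each possible message determines two fixed sets $T^\pm$. For such a set $T$, the total weight of $(T\cap Z)\setminus A_0$ has mean $e^{-t}|T\setminus A_0|$. The size of $(T\cap U)\setminus A_0$ has $1-\varepsilon$ times this mean.

Apply (1) with $z=2b+L^2$ to each message of $b$ bits, and take a union bound over all messages. W.o.p., for the actual message, these two quantities agree up to a factor $1\pm O(\varepsilon)$ and an additive error
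$$\operatorname{err}(x)=O(L^{63})(Q/x+1).$$

The outer sets in (6), and the sets $Z$ and $U$, do not depend on the labels. Hence w.o.p. $A_0$ contains at most a $2\varepsilon$ fraction of each of their intersections, plus $L^2/\varepsilon$ agents. Writing $w\{\cdot\}$ for total weight, we obtain
$$w\{v\in Z:\bar g_v^{\eta+2\delta}\ge x\}\le(1+O(\varepsilon))\,|\{v\in U:\bar g_v^\eta\ge x'\}|+\operatorname{err}(x),$$
$$|\{v\in U:\bar g_v^\eta\le-x\}|\le(1+O(\varepsilon))\,w\{v\in Z:\bar g_v^{\eta+2\delta}\le-x'\}+\operatorname{err}(x).$$

By (5), the error can be omitted when $x>x^*$. Take expectations and integrate over $x$. Thresholds below $e^{-L^2}$ contribute negligibly, and all marginals are polynomially bounded. The two inequalities then compare the positive parts and the negative parts of the marginals. Together they give, up to a negligible term,
$$\mathbb E\sum_{v\in U}\bar g_v^\eta\ge\mathbb E\sum_{v\in Z}w_v\big(\bar g_v^{\eta+2\delta}-c_2\varepsilon|\bar g_v^{\eta+2\delta}|\big)-O(L^{65})\mathbb EQ-O(L^{-7})X ,$$
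where $c_2$ is an absolute constant.

The map $y\mapsto y-c_2\varepsilon|y|$ is increasing, and $|g_v^{\eta+2\delta}(o)|\le2D_v(o)$. Therefore the expression in parentheses is at least $g_v^{\eta+3\delta}(o)$ for every $o$.

Including the agents that were set aside, the total error is $O(L^{85})\mathbb EQ+O(L^{-7})X$. By (3), the first term is $O(L^{-14})\mathbb ED\le\delta\,\mathbb ED$. ∎

**Lemma 5.** *Suppose that all loads of $\sigma^j$ on $V_j$ are at most $3s$. Then w.o.p. the same holds for $\sigma^{j+1}$ on $V_{j+1}$. Moreover, up to a negligible term,*
$$\mathbb E\,X_{V_{j+1}}^{\eta_{j+1}}(\sigma^{j+1})\le X/2 .$$

*Proof.* Let $Y_t=\Gamma^{\eta(t)}(\sigma,\tau)$, computed with the weights at time $t$.

*Start of the round.* Take a move attaining $X_V^{\eta(0)+\delta}(\sigma)$ and restrict it to the seeds. The $W$-parts of $B^\pm$ are unbiased estimates of their values on $V$. In each club, a $K$-part is a difference of loads multiplied by an average price. The difference is unbiased, and w.o.p. the average price is correct within a factor $1\pm O(L\varepsilon)$. Hence $\mathbb EY_0\ge X_V^{\eta(0)+\delta}(\sigma)$, up to a negligible term.

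*Arrivals.* The choice of an arriving agent does not depend on his own reporter coin or on later ones. By (1), w.o.p. and at all times, step 4 estimates every field $H$ of $\sigma,\tau,\pi$ within $\varepsilon(H+\alpha)$, and every load $\ell$ within $\varepsilon(\ell+s)$. Its estimate of $g_v(o)$ therefore has error $O(L\varepsilon)(D_v(o)+z_v+\alpha)$.

Of two distinct options $o,o'$, at least one differs from $\sigma_v$. By (2), their two errors sum to at most $\delta(D_v(o)+D_v(o'))$. Consequently, the selected option satisfies
$$g_v^{\eta(t)+\delta}(\tau_v)\ge\bar g_v^{\eta(t)+3\delta}.$$
As $w_v$ rises from $0$ to $1$, the fields of $v$ do not change, and loads shift by at most $\lambda^*\le\varepsilon s$. By (P2) and (P3), the jump of $Y$ is at least $g_v^{\eta(t)+\delta}(\tau_v)$.

*Drift.* Between arrivals,
$$\frac{dY_t}{dt}=-\sum_{v\in Z}w_vg_v^{\eta(t)}(\tau_v)+L^{-11}D\ \ge\ -\sum_{v\in Z}w_v\bar g_v^{\eta(t)+6\delta}+(L^{-11}-24L\delta)D,$$
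where we used (3). Each waiting agent arrives at rate $1$. Apply Lemma 4 with $\eta=\eta(t)+3\delta$. Since $L^{-11}\ge24L\delta+\delta$, the expected drift is at least $-L^{-4}X$, up to a negligible term. Integrating gives, again up to a negligible term,
$$\mathbb EY_{L^2}\ge X_V^{\eta(0)+\delta}(\sigma)-L^{-2}X. \tag{7}$$

*Loads.* Suppose that $\ell_c^\tau\ge2s$ when $v$ arrives. On the event above, the estimate $\hat b$ of $b_v^\tau(c)$ is at least $\alpha n/5$, while the estimate $\hat a$ of $a_v^\tau(c)$ is at most $n/\varepsilon$. With the friction $\eta$ used in step 4, option $0$ beats $c$ by at least $(1-\eta)\hat b-(1+\eta)\hat a>0$. So the arrived agents put a load of at most $2s+\lambda^*\le3s$ on each club.

*End of the round.* Let $V'=V\setminus Z$ and $\eta'=\eta(L^2)$. W.o.p. all of $V'$ has arrived, and the seeds have negligible weight. Thus $Y_{L^2}$ differs negligibly from the gain of $\tau$ on $V'$.

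By (1), w.o.p. Lemma 3(b) applies to deleting the seeds from $\sigma$, and also to deleting the reporters from $\tau$ on $V'$. Together with Lemma 3(a), this gives, up to a negligible term,
$$X_{V_{j+1}}^{\eta_{j+1}}(\tau)\le X_{V'}^{\eta'}(\tau)\le X_{V'}^{\eta'}(\sigma)-Y_{L^2}\le X_V^{\eta'-\delta}(\sigma)-Y_{L^2}.$$
By convexity of the excess,
$$X_V^{\eta'-\delta}(\sigma)-X_V^{\eta(0)+\delta}(\sigma)\le\frac{L^{-9}+2\delta}{\eta'-\delta-\eta_j}\,X=O(1/L)\,X .$$
Taking expectations and using (7) completes the proof. ∎

The initial excess is at most $n^2$, and $2^{-J}$ is negligible. From now on let $\sigma=\sigma^J$ and $V=V_J$, with weights $\mathbf 1_V$. By Lemma 5 and Markov's inequality, w.o.p.
$$X_V^{\eta_J}(\sigma)\le1\quad\text{and}\quad\ell_c^\sigma\le3s\ \text{ for all }c. \tag{8}$$
Here $\eta_J=O(L^{-6})$.

### 5.6 Accuracy of the Forecast

The tickets are now random again. Let $x_{ic}=\xi_{ic}$ if $i\in V$ and $\sigma_i=c$, and let $x_{ic}=0$ otherwise. Let $y_{ic}=\min\{1,\xi_{ic}\}$ if $i$ is a non-probe who chooses $c$, and let $y_{ic}=0$ otherwise. Thus $x$ describes the virtual outcome and $y$ the real one.

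**Lemma 6.** *W.o.p., for every club $c$ and every set $S$ that is either $A$ or a neighbourhood $N(v)$,*
$$\Big|\sum_{i\in S}y_{ic}-\sum_{i\in S}x_{ic}\Big|\le O(L^{-4})\Big(\sum_{i\in S}x_{ic}+\alpha\Big).$$
*Moreover, w.o.p. every team has at most $28s$ members, and $F_v(c):=\sum_{i\in N(v)}y_{ic}$ satisfies*
$$|F_v(c)-h_v(c)|\le O(L^{-4})(h_v(c)+\alpha)\qquad\text{for all }v,c.$$

*Proof.* W.o.p. the tickets are regular and (8) holds. By (1), we may also assume that the forecasts estimate the fields $H$ within $\varepsilon(H+\alpha)$, and that $\hat p$ estimates the prices within a factor $1\pm O(L\varepsilon)$. Each virtual club has at most $6s$ members, so all forecasts are at most $7s$.

Consider a non-probe $i$ who is not heavy. Then $i\in V$, and $R_i^{\eta_J+\delta}\le1$ by Lemma 3(c). Rewrite this bound using the forecast values $a_o,b_o$ of Section 5.2. For $o\ne\sigma_i$, the additive errors are absorbed because $b_o+b_{\sigma_i}\ge\alpha/2$. For a suitable fixed $\theta=1+O(L^{-6})$ we get
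$$a_o/\theta-\theta b_o\le\theta a_{\sigma_i}-b_{\sigma_i}/\theta .$$
So his virtual club, if any, is possible, and no other club is certain. A heavy agent has no virtual club and no certain club, since $a_c\le7s<b_c$.

Restrict the sums of $x_{ic}$ and $y_{ic}$ to the non-probes in $S$. Both sums then lie between
$$\sum_i\min\{1,\xi_{ic}\}\mathbf 1[c\text{ is certain for }i]\quad\text{and}\quad\sum_i\min\{1,\xi_{ic}\}\mathbf 1[c\text{ is possible for }i].$$
To compare these two bounds, condition only on the coins, the arrival times and the (regular) tickets of the probes. By Observation 1, the forecasts and prices are fixed, while the tickets of the non-probes remain independent. By Lemma 2, the two bounds have means within a factor $1+O(L^{-4})$, up to the negligible truncation error of Section 5.2. By (1), both are concentrated.

The only probes in $V$ are the final reporters. W.o.p. they contribute $O(\varepsilon)(\sum_{i\in S}x_{ic}+\alpha)$ to the virtual sum. This proves the first claim.

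Taking $S=A$ gives $\sum_iy_{ic}\le7s$, so at most $28s$ agents choose $c$. Taking $S=N(v)$ gives the last claim. ∎

### 5.7 Proof of Theorem 2

The output is always balanced. When all teams have at most $28s$ members, Chernoff's bound shows that the fixed partition is used with probability at most
$$2k\exp\Big(-\frac{\nu^2n}{84ks}\Big)\le n^{-10}.$$
Lemma 6 holds for every reported network. We may therefore ignore the fixed partition at a cost of $O(n^{-9})$ in each expected utility. Then an agent $m$ has expected utility
$$\frac{|N(m)|}{k}+\Big(1-\frac1k\Big)\,\mathbb E[\text{number of true friends in his team}].$$

*Incentives.* Suppose that $m$ removes at least one edge, and consider the main branch. Use the same randomness for $G$ and $G^m$. If $m$ is a probe, he has no team under either report.

Otherwise, by Observation 1, the prices and the choices of all other agents are unchanged. His forecast changes from $h_m$ to some $h'_m\le h_m$. The vectors $h_m,h'_m,F_m$ and $\hat p$ do not depend on his ticket. Given these vectors, his expected number of friends in his team changes from $F_m\cdot r(h_m)$ to $F_m\cdot r(h_m')$, up to negligible terms. By Lemmas 6 and 1, his expected gain in this branch is at most negligible.

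In the other branch, he loses his teammate whenever the random pair is a removed edge. This lowers his overall expected utility by at least
$$\tfrac12\Big(1-\frac1k\Big)\binom n2^{-1}\ge\frac1{2n^2}.$$
This loss exceeds all the error terms, so the mechanism is strictly strategyproof against $m^-$.

*Welfare.* Define the symmetric bilinear form
$$\langle x,y\rangle=\sum_v\sum_{i\in N(v)}\sum_cx_{vc}y_{ic}.$$
Given the choices in the main branch, the expected welfare inside teams is $\langle y,y\rangle$. Also, $\langle x,x\rangle=2W(\sigma)$. Applying Lemma 6 twice gives, w.o.p.,
$$\langle y,y\rangle\ge\tfrac12\langle y,x\rangle-o(\alpha n)\ge\tfrac12W(\sigma)-o(\alpha n).$$
Since $D(\sigma,\tau)\le(W+K)(\sigma)+(W+K)(\tau)$, (8) implies that every assignment $\tau$ on $V$ satisfies
$$W(\sigma)\ge\tfrac12W(\tau)-K(\tau)-1 .$$

Fix an optimal balanced partition, and let $c_3=\nu^2/16000$. Let $\tau$ assign every non-probe with $\ln\lambda_v\in[0,c_3]$ to the index of his coalition in this partition. Such an agent is not heavy, so he belongs to $V$. Assign everyone else to $0$.

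The condition on $\lambda_v$ has probability between $c_3/(2L)$ and $2c_3/L$. Each load of $\tau$ therefore has mean at most $8c_3n/(kL)=s/2$, and w.o.p. it is at most $s$. By (P1), $K(\tau)\le2\alpha ks=o(\alpha n)$.

Each agent is independently a non-probe with probability at least $1/2$, and regular attendance rates are at least $1/4$. Hence $\mathbb EW(\tau)=\Omega(c_3^2/L^2)\cdot\mathrm{OPT}$. Combining these bounds gives
$$\mathbb E\,SW\ge\Omega(\nu^4/L^2)\cdot\mathrm{OPT}-o(\alpha n),$$
which proves the theorem. ∎

## 6 Discussion

Waxman et al. found that all three of their objectives can be manipulated by removing edges, while some resist adding edges. For approximate Max-Util with nearly equal coalitions, our results show that adding edges can be far more costly to prevent. Lemma 1 explains the difference. An agent with a high forecast is admitted to a club more often. Removing edges can only lower his forecast, whereas adding edges could raise it.

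The proof uses undirectedness in the virtual game. Since a friendship has the same value for both sides, the function $W-K$ measures the incentives of all agents at once. Driving its excess below $1$ then bounds the regret of every agent, whatever the degrees are.

Our notion of strategyproofness compares expected utilities. It rules out strict-improvement in the sense of Waxman et al., when the solutions are taken to be the support of the lottery. We do not claim resistance to their lower bound or upper bound improvements. The result is also asymptotic: the exponent $100$ was not optimized, and step 3 solves an optimization problem exactly.

## 7 Conclusions and Future Work

We have shown that an organizer who requires mutual confirmation of friendships can form nearly equal coalitions with exact incentives against a single manipulator. She loses a factor $O(\log^2n)$ and an additive polylogarithmic amount per agent. If she accepts one-sided reports, she must lose a factor $\Omega(k)$ whenever $n\ge8k^3\ln k$.

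It remains open whether a constant ratio is possible against $m^-$, and whether the additive term can be removed. Other directions are exactly equal coalition sizes, directed networks, and groups of manipulators.
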